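\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Do}{\mathcal{D}_1}
\newcommand{\Dt}{\mathcal{D}_2}
\newcommand{\fe}{F_\epsilon}
\newcommand{\fme}{F_{|\epsilon|}}
\newcommand{\hg}{\hat{\gamma}_1}
\newcommand{\La}{\hat{\mathcal{L}}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries On the Length Expansions for Split Conformal Prediction:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

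\begin{document}
\maketitle

\begin{abstract}
The length of a split conformal prediction interval depends on both the training sample and the calibration sample. Das, Yaghooti, Kuffner and Lahiri recently expanded its mean and variance, for symmetric and asymmetric intervals, in order to decide how the data should be divided. We derive all six of their expansions from one elementary lemma: up to a negligible remainder, a conformal quantile is the sum of a calibration term and an independent training term. The proof uses only the monotonicity of the residual distribution function and computes no conditional variance or covariance of the endpoints. Four of the expansions are proved under the original hypotheses. For the other two, which concern symmetric intervals with non-symmetric noise, we state a continuity condition that the original proof uses tacitly. An example shows that this part of the theorem is false if the condition is omitted.
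\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction; interval length; order statistics; quantile perturbation.

\vspace{0.3em}
\noindent\textbf{MSC2020:} Primary 62G15, 62G20; Secondary 62G30.

\section{Introduction}

Conformal prediction turns any regression estimator into a prediction interval with guaranteed finite-sample coverage \cite{vovk}. Its split version fits the estimator on one part of the data and calibrates the interval on the other \cite{papadopoulos,lei}. Coverage holds however the data are divided, so the choice of division is largely a question about length.

Several authors have studied this length. Lei et al.\ \cite{lei} compared conformal intervals with oracle intervals, and Dhillon et al.\ \cite{dhillon} examined the expected size of conformal sets. Nonasymptotic bounds on the deviation from the oracle length appear in \cite{yao} for independent data and in \cite{zhai} for time series. Wang \cite{wang} treats heavy tails as the coverage tends to one.

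Das, Yaghooti, Kuffner and Lahiri \cite[Theorems 3.1 and 3.5]{das} identified the leading contributions of training and of calibration to both the mean and the variance of the length. Theirs is the only proof of these expansions that we know. It conditions on the training data and expands the random quantile function of the residuals to second order. It then evaluates separately each term in the laws of total expectation, variance and covariance for the endpoints, introducing eight remainder terms along the way. It also requires control of two derivatives of that random quantile function, although under the stated local conditions the residual distribution may even have atoms near the quantile of interest.

In this paper we compare the residual quantile function with the noise quantile function \emph{at the same random level}. Their difference is almost independent of the level, so only the deterministic noise quantile function has to be differentiated. This has the following consequences.
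\begin{itemize}
\item One representation with one remainder (Lemma~\ref{lem}) gives all six expansions. An $L_1$ bound on the remainder gives the means, and an $L_2$ bound, proved by the same lines, gives the variances.
\item The two random terms in the representation are independent, so their variances add. For the asymmetric interval we also center the estimation error at the outset, which removes the cross terms that are computed and then cancelled in \cite{das}.
\item No generality is lost. Smoothness is assumed only on shrinking windows, the noise need not have a mean, the two sample sizes are unrelated, and the miscoverage levels may vary with them. One correction is unavoidable: Theorem~3.1(a) of \cite{das} is false as printed, and we prove it with the continuity condition (A.4) below made explicit.
\end{itemize}

The ingredients have precedents. We keep from \cite{das} the passage to uniform order statistics and the two truncation scales. Comparing distribution functions uniformly and then inverting is the method of \cite[Theorem 3.1]{lei}, which bounds the shift of the unconditional residual quantile for symmetric, globally smooth noise. Our Step~1 is a local, conditional version that retains the leading term. The second-order shift of a quantile under a small independent perturbation is known from work on measurement error \cite{chesher} and value at risk \cite{gourieroux,martin}. Expanding a quantile function about the mean of a uniform order statistic is the classical method of David and Johnson \cite{david}, and polynomial tail bounds are used to control moments of order statistics in \cite{bickel}.

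Section~\ref{sec:background} recalls the two intervals. Section~\ref{sec:main} states the conditions and the theorems and gives the counterexample. Section~\ref{sec:discussion} discusses the scope of the argument, and Section~\ref{sec:proof} contains the complete proof.

\section{Background on split conformal prediction}\label{sec:background}

The data are $n$ independent copies of $(X,Y)$, where $Y=f(X)+\epsilon$ and the noise $\epsilon\sim\fe$ is independent of $X$.

\subsection{Split conformal prediction}
The sample is divided into a training set $\Do$ of size $n_1$ and a calibration set $\Dt$ of size $n_2=n-n_1$. An estimator $\hat f_1$ of $f$ is computed from $\Do$. Each of the following intervals covers a new response with probability at least $1-\alpha$.

\subsection{Symmetric conformal prediction}
Let $m_\alpha=\lceil(n_2+1)(1-\alpha)\rceil$, and let $\hat q$ be the $m_\alpha$-th smallest of the scores $|Y_i-\hat f_1(X_i)|$, $i\in\Dt$. The interval at $x$ is $[\hat f_1(x)-\hat q,\hat f_1(x)+\hat q]$, with length $\La=2\hat q$.

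\subsection{Asymmetric conformal prediction}
Write $\alpha=\alpha_L+\alpha_U$, and set $m_1=\lfloor(n_2+1)\alpha_L\rfloor$ and $m_2=\lceil(n_2+1)(1-\alpha_U)\rceil$. Let $\tilde q_l$ and $\tilde q_u$ be the $m_1$-th and $m_2$-th smallest of the scores $Y_i-\hat f_1(X_i)$, $i\in\Dt$. The interval at $x$ is $[\hat f_1(x)+\tilde q_l,\hat f_1(x)+\tilde q_u]$, with length $\Lt=\tilde q_u-\tilde q_l$.

\section{Main results}\label{sec:main}

\subsection{Notation}
We follow the notation of \cite{das}. The estimation error is $\hg=\hat f_1-f$, and $(X,\epsilon)$ denotes a fresh draw, independent of $\Do$. The symbols $\Prob_1$, $\E_1$ and $\Var_1$ indicate conditioning on $\Do$. For a distribution function $F$, put $F^{-1}(u)=\inf\{t:F(t)\ge u\}$.

Limits are taken as $n_1,n_2\to\infty$, and inequalities are asserted for large $n_1,n_2$. The levels $\alpha,\alpha_L,\alpha_U$ may depend on $(n_1,n_2)$. Constants $C$ and factors $o(1)$ are nonrandom and may change at each occurrence.

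\subsection{Conditions}
For $i\in\{\alpha,1,2\}$, let
\[
\mu_i=\frac{m_i}{n_2+1},\qquad \sigma_i^2=\frac{\mu_i(1-\mu_i)}{n_2+2},\qquad \rho_{12}=\frac{\mu_1(1-\mu_2)}{n_2+2}.
\]
Let $U_{(1)}\le\dots\le U_{(n_2)}$ be the order statistics of $n_2$ independent uniform variables on $(0,1)$, independent of $\Do$. Then $U_{(m)}$ has the $\mathrm{Beta}(m,n_2+1-m)$ law, and
\begin{equation}\label{eq:beta}
\E U_{(m_i)}=\mu_i,\qquad \Var U_{(m_i)}=\sigma_i^2\le n_2^{-1},\qquad \Cov(U_{(m_1)},U_{(m_2)})=\rho_{12}.
\end{equation}
For the symmetric interval, $F=\fme$ and the relevant level is $\mu=\mu_\alpha$. For the asymmetric interval, $F=\fe$ and the relevant levels are $\mu=\mu_1,\mu_2$. In both cases $Q=F^{-1}$. Fix $\delta\in(0,1]$.

\begin{itemize}
\item[(A.1)] There are constants $0<\beta_1<\dots<\beta_K$ such that $\E|\hg(X)|^k\asymp n_1^{-\beta_k}$ for $k=1,\dots,K$.
\item[(A.2)$_r$] There are an integer $k$ with $r<k\le K$ and a constant $\gamma\in(0,(\beta_k-\beta_r)/k)$ with the following property. Put $a_1=\delta^{-1}n_1^{-\gamma}$ and $a_2=\delta^{-1}\sqrt{\log(n_2)/n_2}$. At each relevant level $\mu$, the window
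\[
W=\{Q(\mu+x)+y:\ |x|\le a_2,\ |y|\le a_1\}
\]
is defined, and uniformly in $t\in W$,
\[
\delta<F'(t)<\delta^{-1},\qquad |F''(t)|<\delta^{-1},\qquad F''(t)=F''(Q(\mu))+o(1).
\]
\item[(A.3)] For some $\beta_\epsilon>0$ and all $x\ge\delta^{-1}$, we have $\fe(-x)+1-\fe(x)\le\delta^{-1}x^{-\beta_\epsilon}$.
\end{itemize}
These are the conditions of \cite{das}, with $a_1$ evaluated at $n_1$ and $a_2$ at $n_2$, as in the proofs there. The next condition is used only in Theorem~\ref{thm:sym}(a).
\begin{itemize}
\item[(A.4)] Uniformly in $t\in W$ and for both signs, $\fe'(\pm t)$ exists and equals $\fe'(\pm Q(\mu_\alpha))+o(1)$.
\end{itemize}

\subsection{Main results}
The coefficients of the training terms are
\[
H_{|\epsilon|}(x)=-\frac{\fe'(x)-\fe'(-x)}{\fme'(x)},\qquad G_\epsilon(x)=-\frac{\fe''(x)}{2\fe'(x)}.
\]
We begin with the symmetric interval.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{das}}]\label{thm:sym}
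Assume (A.1) and (A.3). Let $Q=\fme^{-1}$ and $\xi=Q(\mu_\alpha)$.
\begin{itemize}
\item[(a)] Assume (A.4). Under (A.2)$_1$,
\[
\E(\La)=2\xi+2H_{|\epsilon|}(\xi)\,\E\E_1(\hg(X))+\sigma_\alpha^2Q''(\mu_\alpha)+o\big(n_1^{-\beta_1}+n_2^{-1}\big),
\]
and under (A.2)$_2$,
\[
\Var(\La)=4H_{|\epsilon|}(\xi)^2\,\Var\E_1(\hg(X))+4\sigma_\alpha^2Q'(\mu_\alpha)^2+o\big(n_1^{-\beta_2}+n_2^{-1}\big).
\]
\item[(b)] Let the law of $\epsilon$ be symmetric about zero. Under (A.2)$_2$,
\[
\E(\La)=2\xi+2G_\epsilon(\xi)\,\E\E_1(\hg^2(X))+\sigma_\alpha^2Q''(\mu_\alpha)+o\big(n_1^{-\beta_2}+n_2^{-1}\big),
\]
and under (A.2)$_4$,
\[
\Var(\La)=4G_\epsilon(\xi)^2\,\Var\E_1(\hg^2(X))+4\sigma_\alpha^2Q'(\mu_\alpha)^2+o\big(n_1^{-\beta_4}+n_2^{-1}\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) involves $\fe'(\xi)$ and $\fe'(-\xi)$ separately, whereas (A.2) controls only their sum. The proof in \cite{das} expands $\fe$ about both points, and (A.4) supplies the regularity that this step takes for granted. For fixed $\alpha$, it holds whenever $\epsilon$ has a continuous density near $\pm Q(1-\alpha)$.
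\end{remark}

The result for the asymmetric interval is as follows.

\begin{theorem}[{cf.\ \cite[Theorem 3.5]{das}}]\label{thm:asym}
Assume (A.1) and (A.3). Let $Q=\fe^{-1}$ and $\xi_i=Q(\mu_i)$. Under (A.2)$_2$,
\begin{align*}
\E(\Lt)={}&\xi_2-\xi_1+\{G_\epsilon(\xi_2)-G_\epsilon(\xi_1)\}\,\E\Var_1(\hg(X))\\
&+\tfrac12\sigma_2^2Q''(\mu_2)-\tfrac12\sigma_1^2Q''(\mu_1)+o\big(n_1^{-\beta_2}+n_2^{-1}\big),
\end{align*}
and under (A.2)$_4$,
\begin{align*}
\Var(\Lt)={}&\{G_\epsilon(\xi_2)-G_\epsilon(\xi_1)\}^2\,\Var\Var_1(\hg(X))+\sigma_2^2Q'(\mu_2)^2+\sigma_1^2Q'(\mu_1)^2\\
&-2\rho_{12}Q'(\mu_1)Q'(\mu_2)+o\big(n_1^{-\beta_4}+n_2^{-1}\big).
\end{align*}
\end{theorem}

\begin{remark}
The statements in \cite{das} also restrict the ranges of $\beta_\epsilon$ and of the miscoverage levels. We do not need those restrictions, because (A.2) already keeps each relevant level at distance at least $a_2$ from $0$ and $1$. We use only the upper bounds in (A.1).
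\end{remark}

\subsection{An example}
We show that Theorem~\ref{thm:sym}(a) fails if (A.4) is dropped. Let $1-\alpha=x_0=1/\sqrt2$, and let $\epsilon$ be uniform on $(-x_0,0)\cup(x_0,1)$, so that $|\epsilon|$ is uniform on $(0,1)$. Take $n_1=n_2$ and $\hg\equiv g=n_1^{-1/4}$. Conditions (A.1)--(A.3) hold with $\beta_k=k/4$. Since $\mu_\alpha$ is rational, $\xi=\mu_\alpha>x_0$, and so $H_{|\epsilon|}(\xi)=-1$. Part (a) would therefore give $\E(\La)=2x_0-2g+o(g)$.

However, the score $|\epsilon-g|$ has density $\mathbf 1_{(g,\,x_0+g)}+\mathbf 1_{(x_0-g,\,1-g)}$. Its quantile function is $1$-Lipschitz and maps $x_0$ to $x_0$. Hence
\[
|\E(\La)-2x_0|\le2\,\E|U_{(m_\alpha)}-x_0|=O(n_2^{-1/2})=o(g).
\]

\section{Discussion and future directions}\label{sec:discussion}

The proof explains why the expansions separate into a training part and a calibration part, which is the basis of the splitting rules in \cite{das}. Near the target level, estimation error translates the quantile function without appreciably changing its shape. Calibration independently selects the point at which that function is evaluated. The particular score enters only through its Lipschitz property and the Taylor formulas in Section~\ref{sec:setup}, so the same route should be available for other Lipschitz scores. It does not reach calibration ranks at a bounded distance from the sample extremes. These are excluded by (A.2), and the length behaves differently there \cite{wang}.

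\section{Proof of the main results}\label{sec:proof}

We expand a single conformal quantile, and then deduce Theorem~\ref{thm:asym} and Theorem~\ref{thm:sym} in that order.

\subsection{The residual distribution function}\label{sec:setup}
The three settings are treated together, with the following choices. Here $\mu=m/(n_2+1)$ is a relevant level and $\xi=Q(\mu)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $s(x)$ & $Z$ & $j$ & $\theta$\\
\midrule
Theorem~\ref{thm:asym} & $x$ & $\hg(X)-\E_1\hg(X)$ & $2$ & $G_\epsilon(\xi)$\\
Theorem~\ref{thm:sym}(a) & $|x|$ & $\hg(X)$ & $1$ & $H_{|\epsilon|}(\xi)$\\
Theorem~\ref{thm:sym}(b) & $|x|$ & $\hg(X)$ & $2$ & $G_\epsilon(\xi)$\\
\bottomrule
\end{tabular}
\end{center}
In each row $F$ is the distribution function of $s(\epsilon)$. Define
\[
\hat F(t)=\Prob_1\{s(\epsilon-Z)\le t\},\qquad \hat Q=\hat F^{-1}.
\]
Take $p=1$ for a mean and $p=2$ for a variance, so that the condition in force is always (A.2)$_{jp}$. With $k$ and $\gamma$ from that condition, put $a=n_1^{-\gamma}/2$ and $M=\E_1|Z|^k$. Centering at most doubles an $L_q$ norm, so (A.1) and the bound on $\gamma$ give
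\begin{equation}\label{eq:moments}
\E|Z|^{jp}=O(n_1^{-\beta_{jp}}),\qquad \E M/a^k=o(n_1^{-\beta_{jp}}).
\end{equation}

Let $I=[\mu-a_2-a,\ \mu+a_2+a]$. By (A.2), $W$ is an interval of length $o(1)$ on which $F'>\delta$. Since $a_1=2a/\delta$, it follows that $I\subset(0,1)$ and that $Q(u)+z\in W$ whenever $u\in I$ and $|z|\le a$. On $I$ we have $F(Q(u))=u$, and the derivatives $Q'=1/F'(Q)$ and $Q''=-F''(Q)/F'(Q)^3$ are bounded and vary by $o(1)$. When $s(x)=|x|$, we also have $W\subset(0,\infty)$, and $\epsilon$ has no atom in $\pm W$.

Put $c=-\theta F'(\xi)$; both $\theta$ and $c$ are bounded. Uniformly in $t\in Q(I)$ and $|z|\le a$, Taylor's theorem shows that $\Prob\{s(\epsilon-z)\le t\}$ equals, in the three rows respectively,
\begin{align*}
F(t+z)&=F(t)+F'(t)z+cz^2+o(1)z^2,\\
\fe(t+z)-\fe(-t+z)&=F(t)+cz+o(1)|z|,\\
\tfrac12\{F(t+z)+F(t-z)\}&=F(t)+cz^2+o(1)z^2.
\end{align*}
The second line uses (A.4). The third uses symmetry, which gives $F=2\fe-1$ on $(0,\infty)$. For $|z|>a$, the probability differs from the polynomial on the right by at most $1+C|z|+C|z|^j\le C|z/a|^k$. Now set $z=Z$ and apply $\E_1$. The term $F'(t)z$ in the first line disappears, because $\E_1Z=0$ in that row. In all three cases we obtain
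\begin{equation}\label{eq:cdf}
\sup_{v\in I}\big|\hat F(Q(v))-v-b\big|\le d,\qquad\text{where}\quad b=c\,\E_1Z^j,\quad d=o(1)\E_1|Z|^j+CM/a^k.
\end{equation}

\subsection{Expansion of one conformal quantile}

\begin{lemma}\label{lem}
Let $U=U_{(m)}$ and $V=U-\mu$. Then $\E V^4=o(n_2^{-1})$, and
\[
\hat Q(U)=\xi+Q'(\mu)V+\tfrac12Q''(\mu)V^2+\theta\,\E_1Z^j+R,\qquad \E|R|^p=o\big(n_1^{-\beta_{jp}}+n_2^{-1}\big).
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $s(\epsilon-Z)$ and $s(\epsilon)$ differ by more than $(M/\eta)^{1/k}$ with $\Prob_1$-probability at most $\eta$. Hence, for $0<\eta<\min(u,1-u)$,
\begin{equation}\label{eq:crude}
Q(u-\eta)-(M/\eta)^{1/k}\le\hat Q(u)\le Q(u+\eta)+(M/\eta)^{1/k}.
\end{equation}

\emph{Step 1: the event $|V|\le a_2$.} On this event $Q(U)=\xi+Q'(\mu)V+\frac12Q''(\mu)V^2+o(1)V^2$. In view of \eqref{eq:beta} and \eqref{eq:moments}, it suffices to show that $\Delta=\hat Q(U)-Q(U)-\theta\,\E_1Z^j$ satisfies
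\begin{equation}\label{eq:shift}
|\Delta|^p\le o(1)\E_1|Z|^{jp}+CM/a^k.
\end{equation}
Put $\tau=(M/a)^{1/k}$, so that $\E_1|Z|^j\le\tau^j$ and $M/a^k=a(\tau/a)^k$. If $\tau\le\kappa a$ with $\kappa\le1$, then $|b|+d\le C\kappa a$. Fix a constant $\kappa\in(0,1]$ small enough that this bound is less than $a$.

Suppose that $\tau\le\kappa a$. Then the points $U-b\pm d$ are interior to $I$. By \eqref{eq:cdf}, $\hat F(Q(v))$ is at least $U$ at $v=U-b+d$, and is less than $U$ at every $v\in I$ below $U-b-d$. Therefore
\[
Q(U-b-d)\le\hat Q(U)\le Q(U-b+d).
\]
Since $-Q'(\mu)b=\theta\,\E_1Z^j$, the mean value theorem gives $|\Delta|\le o(1)|b|+Cd$. This implies \eqref{eq:shift}, by Jensen's inequality and $M/a^k\le1$.

Suppose instead that $\tau>\kappa a$. Then \eqref{eq:crude} with $\eta=a$ gives $|\Delta|\le Ca+\tau+C\tau^j\le C(\tau+\tau^j)$. This again implies \eqref{eq:shift}, because $\tau^i=a^i(\tau/a)^i\le Ca(\tau/a)^k=CM/a^k$ for $1\le i\le k$.

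\emph{Step 2: the event $|V|>a_2$.} Fix an integer $\lambda\ge1/\beta_\epsilon$ and let $\psi(u)=\{u(1-u)\}^{-\lambda}\ge1$. Condition (A.3) gives $|Q|\le C\psi$ on $(0,1)$. Applying \eqref{eq:crude} with $\eta=U(1-U)/2$, we get
\[
|R|\le C(1+M^{j/k})\{\psi(U)+\psi(\mu)\}.
\]
The factor $1+M^{j/k}$ is independent of $U$ and bounded in $L_p$. Both $m$ and $m'=n_2+1-m$ exceed $n_2a_2\to\infty$. With $\ell=6\lambda$, the Beta integral therefore gives
\[
\E\psi(U)^6=\frac{\mathrm B(m-\ell,m'-\ell)}{\mathrm B(m,m')}\le\frac{(n_2+1)^{2\ell}}{(m-\ell)^\ell(m'-\ell)^\ell}\le C\psi(\mu)^6.
\]
Next, $\Prob(U\le u)=\Prob\{\mathrm{Bin}(n_2,u)\ge m\}$ and $m-1\le n_2\mu\le m$. The Chernoff bound \cite[Theorem 1]{hoeffding} states that the tail of $\mathrm{Bin}(n_2,u)$ from $n_2\mu$ outward has probability at most $\exp\{-n_2D(u)\}$, where
\[
D(u)=\mu\log\frac\mu u+(1-\mu)\log\frac{1-\mu}{1-u}=\int_\mu^u\frac{x-\mu}{x(1-x)}\,dx.
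\]
Let $y$ be the minimum of $1/\{x(1-x)\}$ over $|x-\mu|\le a_2$. Then $y\ge4$ and $D(\mu\pm a_2)\ge ya_2^2/2$, so $\Prob(|V|>a_2)\le2n_2^{-y/2}$. Also $\psi(\mu)\le(2y)^\lambda$, because $a_2<\min(\mu,1-\mu)$. By H\"older's inequality,
\[
\E\big[|R|^p\,\mathbf 1\{|V|>a_2\}\big]\le C\psi(\mu)^2\,\Prob(|V|>a_2)^{2/3}\le Cy^{2\lambda}n_2^{-y/3}=O(n_2^{-4/3}),
\]
since $y^{2\lambda}n_2^{-y/3}$ is decreasing on $y\ge4$ for large $n_2$. Finally, $\E V^4\le a_2^2\,\E V^2+2n_2^{-2}=o(n_2^{-1})$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Adding $\E_1\hg(X)$ to every score does not change $\Lt$. Given $\Do$, the shifted scores are independent with distribution function $\hat F$. Thus $\Lt$ has the law of $\hat Q(U_{(m_2)})-\hat Q(U_{(m_1)})$. Apply Lemma~\ref{lem} at both levels, noting that $\E_1Z^2=\Var_1(\hg(X))$. With $p=1$, taking expectations and using \eqref{eq:beta} gives the mean.

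For the variance, take $p=2$ and write $r_n=n_1^{-\beta_4}+n_2^{-1}$. Absorb the quadratic terms in $V$ into the remainder. The lemma then expresses the difference as a constant plus $A+B+R'$, where $\E(R')^2=o(r_n)$ and
\[
A=\{G_\epsilon(\xi_2)-G_\epsilon(\xi_1)\}\Var_1(\hg(X)),\qquad B=Q'(\mu_2)U_{(m_2)}-Q'(\mu_1)U_{(m_1)}.
\]
The variables $A$ and $B$ are independent, and their variances are $O(r_n)$ by \eqref{eq:moments} and \eqref{eq:beta}. The Cauchy--Schwarz inequality gives $\Var(\Lt)=\Var A+\Var B+o(r_n)$, and \eqref{eq:beta} evaluates $\Var B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
The length $\La$ has the law of $2\hat Q(U_{(m_\alpha)})$. Use Lemma~\ref{lem} with $j=1$ for part (a) and $j=2$ for part (b). With $p=1$, taking expectations gives the means. With $p=2$, the preceding paragraph gives the variances, on taking $A=2\theta\,\E_1(\hg^j(X))$, $B=2Q'(\mu_\alpha)U_{(m_\alpha)}$ and $r_n=n_1^{-\beta_{2j}}+n_2^{-1}$.
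\end{proof}

\end{document}
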